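# Linear Programs for Bipartite Matching with Linear Edge Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an auction of $n$ items with distinct real qualities, in which each of $m \ge n$ unit-demand bids offers, for each item, an intercept plus a slope times the quality. The auction is described by $O(m)$ numbers, yet its assignment linear program has $\Theta(mn)$ inequalities. We ask whether there is a smaller program whose constraints do not depend on the bids. That is, we study the extension complexity of the polytope that records which bids win and which quality each receives.

Suppose that every item must be sold, so that $r = m-n$ bids lose. For $r=0$ the polytope is a permutahedron, and the answer is known to be $\Theta(n\log n)$. For $r \ge 1$ we prove that $\Omega(n\min\{m,r^2\})$ inequalities are necessary. Thus the assignment program is optimal up to a constant factor as soon as $\sqrt n$ bids lose. If items may remain unsold, it is optimal up to a constant factor for all $m\ge n$.

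When every item must be sold and the qualities are polynomially bounded integers, we prove that $O(n^{1+\varepsilon}r^2)$ inequalities suffice, for any fixed $\varepsilon>0$. For such qualities the lower bound is therefore tight up to a factor $O(n^\varepsilon)$ for every $r \ge 1$. For arbitrary real qualities, our upper bound has one more factor: the number of different scales among the gaps between consecutive qualities.

## 1 Introduction

An *extended formulation* of a polytope $P$ is a system of linear equations and inequalities whose solution set projects linearly onto $P$. The *size* of a system is its number of inequalities, and the *extension complexity* $\mathrm{xc}(P)$ is the least size of an extended formulation of $P$. Yannakakis [15] relates this quantity to the slack matrix of $P$. Fiorini, Kaibel, Pashkovich, and Theis [8] use this relation to show that the Birkhoff polytope, which models the $n\times n$ assignment problem, has extension complexity $n^2$ for $n\ge 4$. Structured weights can permit much smaller programs. Goemans [9] shows, using the sorting network of Ajtai, Komlós, and Szemerédi [1], that the permutahedron has extension complexity $\Theta(n\log n)$. Kaibel and Pashkovich [11] extend his construction to arbitrary orbits of finite reflection groups.

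Domaniç, Lam, and Plaxton [4] study *bipartite matching with linear edge weights*. There are $m$ bids and $n \le m$ items. Bid $i$ has an intercept $a_i$ and a slope $b_i$, item $j$ has a quality $q_j$, and the edge between them has weight $a_i+b_iq_j$. They compute an optimal matching and the VCG prices in $O(m\sqrt n\log^2 n)$ time, which is sublinear in the number of edges. Earlier, Domaniç and Plaxton [5] obtained $O(m\log m)$ time for the matching when the qualities form an arithmetic sequence.

In the present paper we ask whether the *linear program* of this auction can also be sublinear in the number of edges. The weight of a matching is $\sum_i (a_ix_i+b_iy_i)$, where $x_i\in\{0,1\}$ indicates whether bid $i$ wins, and $y_i$ is the quality that it receives (zero if it loses). Let $P(m,q)$ be the convex hull of the vectors $(x,y)\in\mathbb R^{2m}$ over all matchings that sell every item. The linear objectives on $P(m,q)$ are exactly the profiles of bids, so our question asks for $\mathrm{xc}(P(m,q))$.

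The answer is governed by the square of the number $r=m-n$ of losing bids. Assume that the qualities are distinct, $n\ge2$, and $r\ge1$. Let $\sigma(q)$ be the number of distinct values of $\lfloor\log_n(q_j-q_{j-1})\rfloor$, where the qualities are in increasing order. Our results (Theorems 1 and 2), together with the assignment program, give for every fixed $\varepsilon>0$

$$\frac{n}{24}\min\{m,r^2\}\;\le\;\mathrm{xc}(P(m,q))\;\le\;O\big(\min\{mn,\ \sigma(q)\,n^{1+\varepsilon}r^2\}\big).$$

We have $\sigma(q)=1$ for an arithmetic sequence, and $\sigma(q)=O(1)$ for polynomially bounded integers. In these cases the bounds agree up to a factor $O(n^\varepsilon)$ for all $m>n$. In particular, the case $r=1$, which is the bid insertion step of [4], then has a formulation of almost linear size. If items may remain unsold, the extension complexity is $\Theta(mn)$ for all distinct qualities and all $m\ge n$ (Corollary 1).

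The closest earlier results are those of [9, 11], which settle the case $r=0$. Their method rests on the fact that exchanging two coordinates is a reflection in a hyperplane. For $r\ge1$, exchanging two bids moves two *pairs* of coordinates, and is not such a reflection. The lower bound of [8] does not apply either, since a projection can have much smaller extension complexity than the polytope being projected. For $r\ge1$ we know of no previous bounds beyond $O(mn)$ and the bound $\Omega(m+n\log n)$ obtained by counting dimensions and vertices.

One might expect the answer to be about $n\log n+nr$. Once the bids are sorted by slope, some optimal matching is ordered [4, Corollary 1], and the ordered matchings are the monotone paths in a grid of size $O(nr)$. Our lower bound shows that a linear program cannot combine the sorting and the path computation in this way.

Both of our bounds draw on superimposed codes, also called cover-free families [12]. The lower bound is a direct-sum version of the classical quadratic bound on the length of such codes (see [6]). The upper bound uses a random code to avoid the losing bids, at the cost of scaling the winning bids by slightly different factors. Sorting networks cannot handle these factors, and our main technical contribution is a formulation that can. It borrows the alternation of row permutations and column sorts from algorithms such as Columnsort [13], an expander argument from LP decoding [7], and the general idea of folding from [2, 11].

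**Organization.** Sect. 2 gives a linear description of $P(m,q)$. Sect. 3 proves the lower bound. Sect. 4 reduces the upper bound to the construction of a system that we call an evaluator. Sect. 5 presents the basic components of this construction, and Sect. 6 assembles them.

## 2 Preliminaries

We write $[k]$ for $\{1,\dots,k\}$, $c^+$ for $\max\{c,0\}$, and $c^-$ for $\max\{-c,0\}$. Throughout, $m\ge n\ge2$, $r=m-n$, and $q_1\le\dots\le q_n$. Equal qualities are allowed unless we say otherwise. A matching is *full* if it matches every item.

The *assignment program* has variables $X_{ij}\ge0$ and constraints $\sum_iX_{ij}=1$ and $\sum_jX_{ij}\le1$. Its vertices are the full matchings, so $\mathrm{xc}(P(m,q))\le mn+m$. Replacing each $q_j$ by $c+c'q_j$, where $c'>0$, applies an invertible linear map to $P(m,q)$, and so preserves its extension complexity.

We use two standard facts [15], [8, Sect. 2]. First, the extension complexity of a face of $P$ is at most $\mathrm{xc}(P)$. Second, suppose that $\dim P\ge1$, and fix finitely many inequalities valid for $P$ and finitely many points of $P$. Then the set of pairs (inequality, point) at which the inequality is strict is a union of at most $\mathrm{xc}(P)$ *rectangles*, that is, Cartesian products.

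The following lemma is a form of Blackwell's theorem on dichotomies [3]. We include a proof.

**Lemma 1.** A vector $(x,y)$ belongs to $P(m,q)$ if and only if

$$0\le x_i\le1\ \text{ for all } i,\qquad \sum_ix_i=n,\qquad \sum_iy_i=\sum_jq_j, \tag{1}$$

and, for every $t\in\{q_1,\dots,q_n\}$,

$$\sum_i(x_it-y_i)^+\le\sum_j(t-q_j)^+. \tag{2}$$

*Proof.* The conditions define a convex set and hold for every full matching. Conversely, let $(x,y)$ satisfy them. Taking $t=q_1$ in (2) gives $y_i\ge q_1x_i$. For $t=q_n$, the right side of (2) equals $\sum_i(x_iq_n-y_i)$ by (1), so $y_i\le q_nx_i$. Hence we may write $y_i=x_i\theta_i$ with $\theta_i\in[q_1,q_n]$.

Fix bids $(a,b)$. By duality for the assignment program, there are surpluses $s_i\ge0$ and real prices $p_j$ such that $s_i+p_j\ge a_i+b_iq_j$ for all $i,j$, and $\sum_is_i+\sum_jp_j$ is the maximum weight of a full matching. The function $\chi(\theta)=\max_i(a_i+b_i\theta-s_i)$ is convex, and $\chi(q_j)\le p_j$.

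Let $\psi$ be the piecewise linear interpolation of $\chi$ at the qualities. On $[q_1,q_n]$ we have $\psi\ge\chi$, and $\psi$ is an affine function plus a nonnegative combination of the functions $(q_k-\theta)^+$. Thus (1) and (2) give $\sum_ix_i\psi(\theta_i)\le\sum_j\psi(q_j)$, and

$$\sum_i(a_ix_i+b_iy_i)\le\sum_ix_i\big(s_i+\psi(\theta_i)\big)\le\sum_is_i+\sum_jp_j .$$

So no linear objective separates $(x,y)$ from $P(m,q)$. $\square$

**Lemma 2.** For nondecreasing sequences $q$ and $q'$ of length $n$,
$$\mathrm{xc}(P(m,q+q'))\le\mathrm{xc}(P(m,q))+\mathrm{xc}(P(m,q')).$$

*Proof.* It suffices to show that
$$P(m,q+q')=\{(x,y+y') : (x,y)\in P(m,q),\ (x,y')\in P(m,q')\}.$$
The right side is convex and contains the vertices of the left side.

For the other inclusion, let $Q_q$ be the piecewise linear function on $[0,n]$ that interpolates the prefix sums of $q$. It is convex, so it is the maximum of its pieces $\xi\mapsto Q_q(k)+q_k(\xi-k)$, $k \in [n]$. For $t=q_k$, the right side of (2) is $kq_k-Q_q(k)$. Hence, given (1), the conditions (2) are equivalent to
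$$\sum_{i\in S}y_i\ge Q_q\Big(\sum_{i\in S}x_i\Big)\quad\text{for all }S\subseteq[m].$$
Since $Q_{q+q'}=Q_q+Q_{q'}$, the inclusion follows from Lemma 1. $\square$

## 3 A Lower Bound

In this section we prove the following theorem.

**Theorem 1.** If the qualities are distinct and $r\ge1$, then $\mathrm{xc}(P(m,q))\ge\frac n{24}\min\{m,r^2\}$.

We begin with a combinatorial lemma. For $g=1$ its hypothesis describes a superimposed code. The lemma shows that the quadratic lower bound for such codes adds up over $g$ thresholds, even though one function may serve many thresholds.

**Lemma 3.** Let $T$ be a set of size $\tau\ge1$, let $g,r\ge1$, and let $\mathcal K$ be a family of functions from $T$ to $[g]\cup\{\infty\}$. Suppose that for every $k\in[g]$, $i\in T$, and $W\subseteq T\setminus\{i\}$ with $|W|<r$, some $\kappa\in\mathcal K$ has $\kappa(i)=k$ and $\kappa(v)>k$ for all $v\in W$. Then $|\mathcal K|\ge\frac g2\min\{\tau,r^2/4\}$.

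*Proof.* For each $\kappa$, list $T$ in nondecreasing order of $\kappa$, and let $B_\kappa(i)$ be the set of elements listed before $i$. The function supplied by the hypothesis satisfies $B_\kappa(i)\cap W=\emptyset$. Call a pair $(k,i)$ *easy* if some $\kappa$ has $\kappa(i)=k$ and $B_\kappa(i)=\emptyset$. At most $|\mathcal K|$ pairs are easy.

Let $\ell=\lfloor r/2\rfloor$, and let $X$ consist of $\ell$ independent uniform samples from $T$. If $(k,i)$ is not easy, then at least $r-\ell$ functions $\kappa$ have $\kappa(i)=k$ and $B_\kappa(i)\cap X=\emptyset$. Otherwise, add to $X\setminus\{i\}$ one element from each of these nonempty sets $B_\kappa(i)$. The resulting set $W$ has size less than $r$, omits $i$, and meets $B_\kappa(i)$ whenever $\kappa(i)=k$. This contradicts the hypothesis.

On the other hand, for a fixed $\kappa$, the expected number of $i$ for which $B_\kappa(i)$ is nonempty and disjoint from $X$ is
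$$\sum_{j=1}^{\tau-1}(1-j/\tau)^\ell\le\frac{\tau}{\ell+1}.$$
Therefore $(g\tau-|\mathcal K|)(r-\ell)\le|\mathcal K|\,\tau/(\ell+1)$. With $\gamma=(\ell+1)(r-\ell)\ge r^2/4$, this gives
$$|\mathcal K|\ge \frac{g\tau\gamma}{\tau+\gamma}\ge\frac g2\min\{\tau,\gamma\}. \qquad\square$$

*Proof of Theorem 1.* Let $g=\lfloor n/2\rfloor$, and let $T$ be the set of bids $\{g+1,\dots,m\}$. For $k\in[g]$, choose $t_k$ with $q_{k-1}<t_k<q_k$, where $q_0=-\infty$. For $k\in[g]$ and $i\in T$, let $S_{k,i}=[k-1]\cup\{i\}$, and define *inequality* $(k,i)$ as
$$\sum_{v\in S_{k,i}}(t_kx_v-y_v)\le\sum_{j<k}(t_k-q_j).$$
At a matching, the left side is the sum of $t_k-q_j$ over the items $j$ won by bids in $S_{k,i}$. So the inequality is valid, and it is tight exactly when those items are $1,\dots,k-1$.

For $W\subseteq T\setminus\{i\}$ with $|W|<r$, define a full matching $M_{k,i,W}$ as follows. Item $k$ goes to bid $i$, and every other item $j\le g$ goes to bid $j$. The remaining $n-g$ items go to bids in $T\setminus(W\cup\{i\})$, of which there are at least $m-g-r=n-g$. Thus bid $k$ and the bids in $W$ lose. At $M_{k,i,W}$:

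1. inequality $(k,i)$ is strict;
2. inequality $(k',i)$ is tight for all $k'>k$;
3. inequality $(k',v)$ is tight for all $k'\le k$ and $v\in W$.

Write the set of strict pairs, for these inequalities and matchings, as a union of at most $\mathrm{xc}(P(m,q))$ rectangles. For each rectangle, let $\kappa(v)$ be the largest $k'$ such that inequality $(k',v)$ occurs in the rectangle, or $\infty$ if there is none.

By (1) in the list above, some rectangle contains the pair formed by inequality $(k,i)$ and $M_{k,i,W}$. No inequality that is tight at $M_{k,i,W}$ occurs in this rectangle. So its function has $\kappa(i)=k$ and $\kappa(v)>k$ for all $v\in W$. Lemma 3 now applies, with $g\ge n/3$ and $\tau\ge m/2$. $\square$

Let $\bar P(m,q)$ be the convex hull of the vectors $(x,y)$ over all matchings, full or not.

**Corollary 1.** If the qualities are distinct and $m\ge n\ge4$, then $\mathrm{xc}(\bar P(m,q))=\Theta(mn)$.

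*Proof.* The bipartite matching polytope gives the upper bound. Let $n'=\lfloor n/2\rfloor$ and choose $t$ with $q_{n'}<t<q_{n'+1}$. The objective $\sum_i(tx_i-y_i)$ is maximized by the matchings that sell exactly the items $1,\dots,n'$. So $P(m,(q_1,\dots,q_{n'}))$ is a face of $\bar P(m,q)$. Apply Theorem 1 to this face, noting that $(m-n')^2\ge m^2/4\ge m$. $\square$

## 4 Evaluator Framework

The rest of the paper proves the following theorem. The implied constant depends only on $\varepsilon$.

**Theorem 2.** Let $\varepsilon>0$. If the qualities are distinct and $r\ge1$, then $\mathrm{xc}(P(m,q))=O(\sigma(q)\,n^{1+\varepsilon}r^2)$.

A *line* is an affine function of a real argument $t$. In a linear system, a line is represented by two variables. For a list $Z$ of lines, define
$$F_Z(t)=\sum_{z\in Z}z(t)^+.$$
Condition (2) bounds such a function at up to $n$ points. Our task is to enforce these bounds without a separate inequality for each line and point.

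A line $u(t-\theta)$ with $u>0$ has *mass* $u$ and *root* $\theta$. A list is *$\eta$-regular* if all its lines have this form and the largest mass is at most $1+\eta$ times the smallest. A list is *zero* if all its lines are identically zero. We call $q$ *normalized* if its entries lie in $[0,n^2]$ and unequal entries differ by at least $1$.

An *$\eta$-evaluator* for $q$ is a homogeneous linear system whose variables include an input list $Z$ and a number $f_t$ for each $t\in\{q_1,\dots,q_n\}$, and which has the following two properties.

- Every solution satisfies $f_t\ge F_Z(t)$ for all such $t$.
- If $Z$ is $\eta$-regular and its roots form a submultiset of the qualities, then some solution with input $Z$ has $f_t=F_Z(t)$ for all such $t$.

**Theorem 3.** For every $\varepsilon>0$ there is an $\eta\in(0,1]$ such that, for every normalized $q$ and every input length between $1$ and $2n$, there is an $\eta$-evaluator of size $O(n^{1+\varepsilon})$.

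Theorem 3 is proved in Sect. 6. It does not apply directly to (2), because a losing bid contributes a zero line, which destroys regularity. We avoid the losing bids using the standard random superimposed code.

**Lemma 4.** Let $0<\eta\le1$ and $1\le r<m$. There is a multiset $\mathcal C$ of $O(\eta^{-2}r^2\log m)$ nonempty subsets of $[m]$ with the following property. For $W\subseteq[m]$ of size $r$ and $i\notin W$, let $\nu(i,W)$ count the members of $\mathcal C$ that contain $i$ and are disjoint from $W$. Then the numbers $\nu(i,W)$ are positive and within a factor $1+\eta$ of one another.

*Proof.* Choose $H$ independent random sets, each containing each element independently with probability $1/(r+1)$. The numbers $\nu(i,W)$ are binomial with a common mean $\mu\ge H/(3(r+1))$. By the Chernoff bound, each lies in $(1\pm\eta/3)\mu$ except with probability at most $2\exp(-\eta^2\mu/27)$. There are at most $m^{r+1}$ pairs $(i,W)$, so a union bound succeeds with $H=O(\eta^{-2}r^2\log m)$. Finally, $(1+\eta/3)/(1-\eta/3)\le1+\eta$, and empty sets may be discarded. $\square$

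*Proof of Theorem 2, given Theorem 3.* If $r>n$, then the assignment program is small enough. So assume that $m\le2n$.

For each of the $\sigma(q)$ values $s$ of $\lfloor\log_n(q_j-q_{j-1})\rfloor$, form a sequence that starts at $0$, retains the gaps of $q$ that lie in $[n^s,n^{s+1})$, and has all other gaps equal to zero. After division by $n^s$, this sequence is normalized. The sequences sum to $q$ minus a constant. By Lemma 2, it suffices to give a formulation of size $O(n^{1+\varepsilon}r^2)$ for a normalized $q$.

Take $\eta$ from Theorem 3 applied with $\varepsilon/2$, and take $\mathcal C$ from Lemma 4. Let $z_i$ denote the line $x_it-y_i$. The formulation consists of:

- the constraints (1);
- a line $z_{i,C}$ for each $C\in\mathcal C$ and $i\in C$, with the equations $z_i=\sum_{C\ni i}z_{i,C}$;
- for each $C \in \mathcal C$, an evaluator with input $Z_C=(z_{i,C})_{i\in C}$ and outputs $f_{C,t}$;
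- the inequality $\sum_Cf_{C,t}\le\sum_j(t-q_j)^+$ for each quality $t$.

Its size is $O(n^{1+\varepsilon/2}r^2\log n)$. Every solution satisfies $\sum_iz_i(t)^+\le\sum_CF_{Z_C}(t)\le\sum_Cf_{C,t}$. So it projects into $P(m,q)$ by Lemma 1.

Conversely, consider a full matching, and let $W$ be its set of losing bids. Then $z_i=0$ for $i\in W$, and $z_i(t)=t-q_j$ if bid $i$ wins item $j$. Set $z_{i,C}=z_i/\nu(i,W)$ if $C\cap W=\emptyset$, and $z_{i,C}=0$ otherwise. The equations for the $z_i$ hold, and $\sum_CF_{Z_C}(t)=\sum_j(t-q_j)^+$.

Each $Z_C$ is either zero, or $\eta$-regular with roots forming a submultiset of the qualities. In both cases its evaluator has a solution with $f_{C,t}=F_{Z_C}(t)$ for all $t$; in the first case this is the zero solution. Hence the projection contains every vertex of $P(m,q)$. $\square$

## 5 Basic Reducers

In this section we introduce systems that simplify a list of lines on an interval $I=[\alpha,\beta]$ of positive length $|I|$. Let $I^{(c)}$ denote the open interval $(\alpha-c|I|,\ \beta+c|I|)$. A root is *near* if it lies in $I^{(8)}$, *low* if it lies to the left of $I^{(8)}$, and *high* if it lies to the right.

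A *reducer on $I$* is a homogeneous linear system whose variables include an input list $Z$, output lists $Z_1,\dots,Z_J$, and a *remainder* line $e$, such that every solution satisfies

$$F_Z(t)\le e(t)+\sum_{c=1}^JF_{Z_c}(t)\qquad\text{for all }t\in I. \tag{3}$$

The reducer *carries* $Z$ to $Z_1,\dots,Z_J$ if it has a solution with these lists for which (3) is an equality throughout $I$. Every reducer carries a zero list to zero lists. Feeding an output of one reducer into another gives a reducer, with the sizes and the remainders added, and the relation "carries" composes.

Writing each input line as a sum of several new lines is a reducer of size zero, with $e=0$. We call this *splitting*. Equality holds in (3) when the pieces of each line are nonnegative multiples of it.

All of our other components are instances of one construction. Given $\phi:\{0,\dots,h\}\to\{0,\dots,K\}$, the *gate for $\phi$* has input $Z=(z_1,\dots,z_h)$ and output $Z'=(z'_1,\dots,z'_K)$, and requires

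$$\sum_{j\in S}z_j(t)\le e(t)+\sum_{j\le\phi(|S|)}z'_j(t)\qquad\text{for all }S\subseteq[h]\text{ and }t\in\{\alpha,\beta\}. \tag{4}$$

**Lemma 5.** The gate for $\phi$ can be implemented as a reducer of size $O(h^2)$.

*Proof.* The sum of the $c$ largest of $v_1,\dots,v_h$ equals $\min_\xi\big(c\xi+\sum_j(v_j-\xi)^+\big)$; see [14]. So for each endpoint and each value of $|S|$, we can express (4) by $2h+1$ homogeneous inequalities with auxiliary variables. Both sides of (4) are affine in $t$, so (4) holds throughout $I$. Taking $S=\{j:z_j(t)>0\}$ gives (3). $\square$

We use three kinds of gates.

- The *drop gate* has $h=1$ and $K=0$. It carries any line that does not change sign on $I$ to the empty list, with $e$ equal to that line or to zero.
- The *sort gate* has $K=h$ and $\phi(c)=c$. It carries any list of lines of equal mass to the same lines in nondecreasing order of root, with $e=0$.
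- Let $K$ be a positive multiple of $4$, and let $h$ be a multiple of $K$. The *fold gates* are the gates for the functions $\phi_o(c)=\min\{K,\ (c-o)\bmod 2K\}$, where $o$ is a multiple of $K/4$. There are only eight such functions.

The fold gates shorten a sorted list whose near roots occupy a short range of positions. Eight gates suffice wherever that range lies.

**Lemma 6.** Let $0\le j_0\le j_1\le h$ with $j_1-j_0\le K/4$. Then one of the fold gates has the following property. Let $Z$ be any list of $h$ lines with a common mass $u$ and nondecreasing roots, such that the first $j_0$ roots are low and those after position $j_1$ are high. The gate carries $Z$ to a list of $K$ lines of mass $u$ whose roots in $I^{(1)}$ form a submultiset of the roots of $Z$.

*Proof.* If $j_0<K/4$, let $o=0$. Otherwise, let $o$ be the largest multiple of $K/4$ that is at most $\min\{h-K,\ j_0-K/4\}$. We have two facts.

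(i) If $o>0$, then the first $o+K/4$ roots are low.

(ii) If $o<h-K$, then $j_0<o+K/2$, and so all roots after position $o+3K/4$ are high.

We use the gate for $\phi_o$. For $j\in[K]$, obtain $z'_j$ from $z_{o+j}$ by moving its root to the closest point of $[\alpha-|I|,\beta+|I|]$. A moved root does not lie in $I^{(1)}$, so the claim about roots holds. For $t\in I$, the value $z'_j(t)$ has the same sign as $z_{o+j}(t)$, and

$$|z'_j(t)|\le\min\{|z_{o+j}(t)|,\ 2u|I|\}. \tag{5}$$

By (i) and (ii), the lines outside positions $o+1,\dots,o+K$ do not change sign on $I$. Neither does a moved line, before or after the move. Hence $F_Z-F_{Z'}$ agrees on $I$ with a line, which we take as $e$. Then (3) is an equality, and it remains to check (4).

Fix $t\in I$. Since $z_1(t)\ge\dots\ge z_h(t)$, it suffices to consider $S=[c]$. Define
$$\Phi(c)=F_Z(t)-\sum_{j\le c}z_j(t)=\sum_{j\le c}z_j(t)^-+\sum_{j>c}z_j(t)^+,$$
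and define $\Phi'$ in the same way for $Z'$. Then (4) reads $\Phi'(\phi_o(c))\le\Phi(c)$. By (5), every value of $\Phi'$ is at most $2Ku|I|$.

Case 1: $o\le c\le o+K$. Then $\phi_o(c)=c-o$, and the inequality holds term by term by (5).

Case 2: $c<o$. By (i), each of the $K/4$ positions $o+1,\dots,o+K/4$ contributes at least $8u|I|$ to $\Phi(c)$. So $\Phi(c)\ge2Ku|I|$.

Case 3: $c>o+K$. By (ii), each of the $K/4$ positions $o+3K/4+1,\dots,o+K$ contributes at least $8u|I|$ to $\Phi(c)$. Again $\Phi(c)\ge2Ku|I|$. $\square$

## 6 A Shuffle-Based Evaluator

In this section we prove Theorem 3. We first describe the plan informally.

We subdivide the range of qualities recursively. On a short interval few roots are near, and we want to shorten the list accordingly. We arrange the lines in an array, and repeatedly permute the rows and sort the columns. After a constant number of rounds the near roots lie in a thin band of rows, and each column can be folded.

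The obstacle is that a sort gate needs equal masses. A line whose root is not near can give its excess mass to a drop gate, but a line with a near root may not be able to. We therefore split each line among several copies of the array, each permuted differently. An expansion property lets us choose one mass for each column of each copy so that every line with a near root is used up exactly.

Throughout the section, $L \ge 14$ is a fixed integer, and $\lambda$ is an even integer that is sufficiently large in terms of $L$. Implied constants depend only on $L$. Let
$$h=\lambda^7,\qquad K=\lambda^6,\qquad\delta=\lambda^5,\qquad d=4L.$$
In Sections 6.1 and 6.2, $N$ is a power of $\lambda$ with $h^2\le N\le\lambda^L$. We index lists of length $N$ by the *cells* of an array with $h$ rows and $G=N/h$ columns.

### 6.1 Shuffles and Buckets

A *shuffle* is a permutation of the cells that keeps each cell in its row. A *bucket* of a shuffle is the set of $h$ cells that it sends to one column. We regard buckets of different shuffles as distinct.

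**Lemma 7.** There are $d$ shuffles with the following properties.

(a) Every set $U$ of at most $2G/h$ cells meets at least $3d|U|/4$ of the $dG$ buckets.

(b) Let $E$ be a set of cells that lies in $s$ columns and meets each column in a contiguous set of rows. Then for each shuffle, at most $s/\lambda^2$ buckets contain more than $|E|/G+\delta$ cells of $E$.

*Proof.* Choose all row permutations independently and uniformly at random. We show that each property fails with probability less than $1/2$.

(a) Fix $U$ of size $s$, where $1\le s\le2G/h$. For each shuffle, reveal the images of the cells of $U$ one at a time. Conditioned on the past, an image lands in a column already hit in that shuffle with probability at most $s/(G-s)\le4/h$. The probability of at least $ds/4$ such repeats in total is at most
$$2^{ds}(4/h)^{ds/4}=(64/h)^{Ls}.$$
There are at most $\lambda^{Ls}$ sets $U$ of size $s$, and $\sum_{s\ge1}(64/\lambda^6)^{Ls}<1/2$.

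(b) The case $s=0$ is trivial. Fix a shuffle and $s\in[G]$, and let $s'=\lfloor s/\lambda^2\rfloor+1$. Fix $E$ and a set of $s'$ target columns. The number $Y$ of cells of $E$ sent to these columns has mean $s'|E|/G$. It is a sum of $h$ independent hypergeometric variables, each with $s'$ draws.

Such a variable $X$ satisfies $\mathbb E\exp(\xi(X-\mathbb EX))\le\exp(\xi^2s'/8)$ for all real $\xi$ [10]. Hence
$$\Pr[Y\ge\mathbb EY+s'\delta]\le\exp(-2s'\delta^2/h)=\exp(-2s'\lambda^3).$$
The number of choices for $E$ and the target columns is at most
$$\big(G(h+1)^2\big)^sG^{s'}\le N^{2s+s'}\le\exp(3Ls'\lambda^2\ln\lambda).$$
So (b) fails for this shuffle and this $s$ with probability at most $\exp(-\lambda^3)$. There are only $dG\le4L\lambda^L$ choices of the shuffle and $s$. $\square$

Fix shuffles as in Lemma 7. The next lemma chooses the masses. Its closure and matching steps follow those used by Feldman et al. [7] to construct dual witnesses.

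**Lemma 8.** Let $U$ be a set of at most $G/h$ cells, and let $u_v\in[1,1+\eta]$ be given for each cell $v$. Then there is a number $\omega_B\in[1-2\eta,1+2\eta]$ for each bucket $B$ such that $\frac1d\sum_{B\ni v}\omega_B\le u_v$ for all $v$, with equality for $v\in U$.

*Proof.* Start with $U'=U$. While some cell outside $U'$ has more than $d/2$ of its buckets meeting $U'$, add it to $U'$. If $U$ is empty, nothing is added. Otherwise, after $|U|$ additions we would have $2|U|$ cells meeting fewer than $3d|U|/2$ buckets, contrary to Lemma 7(a). So the process ends with $|U'|\le2|U|$.

By Lemma 7(a) and Hall's theorem, we can let each $v\in U'$ *own* exactly $3d/4$ of its buckets, with no bucket owned twice. For unknowns $(\zeta_v)_{v\in U'}$, set
$$\omega_B=\begin{cases}1+\zeta_v&\text{if $v$ owns $B$,}\\ 1&\text{if $B$ meets $U'$ but has no owner,}\\ 1-2\eta&\text{if $B$ does not meet $U'$.}\end{cases}$$

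Requiring equality at every cell of $U'$ gives a system $\frac34\zeta+A\zeta=u-\mathbf 1$ indexed by $U'$, where $A$ is nonnegative and has row sums at most $1/4$. The map $\zeta\mapsto\frac43(u-\mathbf 1-A\zeta)$ is a contraction in the maximum norm, and it maps $[-2\eta,2\eta]^{U'}$ into itself. We take its fixed point.

For $v\notin U'$, at least half of the buckets of $v$ have $\omega_B=1-2\eta$. So the average over the buckets of $v$ is at most $1\le u_v$. $\square$

A *step* on an array of real numbers applies one of the $d$ shuffles and then sorts each column.

**Lemma 9.** Consider an array with sorted columns. Mark the entries that lie in a given half-line, and let $\mu G$ be the number of marked entries. After any $L$ steps, every column has at most $\mu+2L\delta$ marked entries.

*Proof.* In a sorted column, the marked entries are contiguous and lie at a fixed end. We show that after step $j\ge1$, at most $G/\lambda^{2j}$ columns have more than $\mu+2j\delta$ marked entries. For $j=1$, apply Lemma 7(b) to the set of all marked cells, with $s=G$.

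Assume the claim for $j$, and let $\ell=\lfloor\mu+2j\delta\rfloor$. Let $E$ be the set of marked cells outside the $\ell$ rows closest to the marked end. Then $E$ lies in $s\le G/\lambda^{2j}$ columns, and $|E|/G\le h/\lambda^2=\delta$. A bucket has one cell in each row, so it has at most $\ell$ marked cells outside $E$. By Lemma 7(b), at most $s/\lambda^2$ buckets of the next shuffle have more than $\ell+2\delta$ marked cells. This proves the claim for $j+1$.

The lemma follows because $G/\lambda^{2L}<1$. $\square$

### 6.2 Rounds and Compactors

A *round* is the following reducer on $I$, with one input list and $d$ output lists, all of length $N$. Split each input line as $z_v=z_{v,0}+z_{v,1}+\dots+z_{v,d}$. Send $z_{v,0}$ to a drop gate. For each $c\in[d]$ and each bucket $B$ of shuffle $c$, send the lines $(z_{v,c})_{v\in B}$ to a sort gate, whose output is the corresponding column of $Z_c$. By Lemma 5, a round has size $O(Nh)$.

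**Lemma 10.** Let $\eta\le1/4$, and let $Z$ be an $\eta$-regular list of $N$ lines with at most $N/h^2$ near roots. A round carries $Z$ to $8\eta$-regular lists $Z_1,\dots,Z_d$, each of which has equal masses within each column. The array of roots of $Z_c$ is obtained from that of $Z$ by the step that uses shuffle $c$.

*Proof.* By homogeneity, we may assume that $z_v=u_v(t-\theta_v)$ with $u_v\in[1,1+\eta]$. Apply Lemma 8 to the set $U$ of cells with near roots, noting that $N/h^2=G/h$.

Set $z_{v,c}=(\omega_B/d)(t-\theta_v)$, where $B$ is the bucket of $v$ in shuffle $c$. The leftover $z_{v,0}$ is a nonnegative multiple of $z_v$, and it is zero for $v\in U$. So it does not change sign on $I$. Each sort gate receives lines of equal positive mass. Thus equality in (3) is attained by the splitting and by every gate. Finally, $(1+2\eta)/(1-2\eta)\le1+8\eta$. $\square$

A *compactor* applies a round to its input, then a round to each output, and so on, to depth $L+1$. It splits each of the resulting $d^{L+1}$ lists into eight lists, one for each fold gate, and applies that gate to every column. A compactor is a reducer of size $O(Nh)$. It has $8d^{L+1}=O(1)$ output lists, each of length $GK=N/\lambda$.

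**Lemma 11.** Let $8^{L+1}\eta\le1$, and let $Z$ be an $\eta$-regular list of $N$ lines with at most $N/h^2$ near roots. A compactor carries $Z$ to lists each of which is either zero or $8^{L+1}\eta$-regular. In each nonzero output, the roots in $I^{(1)}$ form a submultiset of the roots of $Z$.

*Proof.* Steps preserve the multiset of roots, so Lemma 10 applies to every round. Consider one of the lists obtained at depth $L+1$. It is $8^{L+1}\eta$-regular, and each of its columns is sorted and has equal masses.

Let $\mu G$ be the number of low roots. The first step sorts the columns, so Lemma 9 applies to the remaining $L$ steps. Marking the roots that are not low shows that every column has at least $\mu-2L\delta$ low roots. Marking the roots that are not high, of which there are at most $(\mu+1)G$, shows that every column has at most $\mu+1+2L\delta$ such roots.

Let $j_0$ be the least number of low roots in a column, and let $j_1$ be the greatest number of roots in a column that are not high. Then $0\le j_1-j_0\le4L\delta+1\le K/4$. So by Lemma 6, a single fold gate is suitable for all columns. We send the whole list to that gate, and zero lists to the other seven. $\square$

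### 6.3 Construction and Size of the Evaluator

*Proof of Theorem 3.* Fix an integer $L\ge\max\{14,44/\varepsilon\}$, and let $\eta=8^{-L(L+1)}$. Let $\lambda$ be the least even integer that is at least $n^{2/L}$. We may assume that $n$, and hence $\lambda$, is large, since for bounded $n$ we can use two inequalities for each line and quality.

*Construction.* We form a tree of depth $L$ whose nodes are intervals. The top node is $I_0=[0,\lambda^L]$, which contains all qualities. To obtain the children of a node, divide it into $\lambda$ equal closed intervals and keep those that contain a quality. Let $n_I\ge1$ be the number of items with quality in $I^{(8)}$.

Each node $I$ has a collection of lists of a common length $N_I$. The node $I_0$ has one list. It is the input $Z$, padded with new variable lines so that $N_{I_0}$ is the least power of $\lambda$ that is at least $2n$. Note that $N_{I_0}\le\lambda^L$. For a node $I$ with parent $I'$, there are two cases.

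Case 1: $n_I\le N_{I'}/h^2$. Then $N_{I'}\ge h^2$, and we feed each list of $I'$ to its own compactor on $I$. The outputs are the lists of $I$, so $N_I=N_{I'}/\lambda$. Let $e_I$ be the sum of the remainders.

Case 2: $n_I>N_{I'}/h^2$. Then $I$ has the same lists as $I'$, and $e_I=0$.

For each distinct quality $t$, choose a leaf containing it. For each line $z$ in the lists of that leaf, introduce a variable that is at least $0$ and at least $z(t)$. Let $f_t$ be the sum of these variables and of the values $e_I(t)$ over the nodes $I\ne I_0$ on the path to the leaf.

*Correctness.* Padding cannot decrease $F_Z$. So applying (3) along the path shows that $f_t\ge F_Z(t)$ in every solution.

Now let $Z$ be $\eta$-regular, with roots forming a submultiset of the qualities. Give each padding line the mass of some line of $Z$ and the root $3\lambda^L$. This leaves $F_Z$ unchanged on $I_0$. We assign the other variables from the top down, maintaining the following invariant.

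> Each list of a node $I$ at depth $\ell$ is either zero, or $8^{\ell(L+1)}\eta$-regular with its roots in $I^{(1)}$ forming a submultiset of the qualities.

The invariant holds at $I_0$. Let $I$ be a child of $I'$. Since $\lambda\ge8$, we have $I^{(1)}\subseteq I^{(8)}\subseteq I'^{(1)}$. This settles Case 2. It also shows that each nonzero list of $I'$ has at most $n_I$ roots in $I^{(8)}$. So in Case 1, Lemma 11 gives a solution of each compactor that preserves the invariant and has equality in (3).

Compactors of different children share only their inputs, so these choices are compatible. Setting each variable at a leaf to $z(t)^+$ gives $f_t=F_Z(t)$ for all qualities $t$.

*Size.* In both cases, $N_I\le N_{I'}/\lambda+h^2n_I$. A point lies in $I^{(8)}$ for at most $17$ nodes $I$ of any given depth. Let $S_\ell$ be the sum of $N_I$ over the nodes at depth $\ell$. Then $S_0\le2n\lambda$ and
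$$S_{\ell+1}\le S_\ell+17nh^2,$$
so $S_\ell=O(nh^2)$ for all $\ell\le L$.

Each node $I'$ has $O(1)$ lists and at most $\lambda$ children, and the compactors of each child have total size $O(hN_{I'})$. A leaf has length $1$, so it contains at most two distinct qualities. The total size is therefore
$$O(n\lambda h^3)=O(n\lambda^{22})=O(n^{1+44/L})=O(n^{1+\varepsilon}). \qquad\square$$

This completes the proof of Theorem 2. The factor $\sigma(q)$ enters because a fold gate needs low and high roots to be far from $I$ relative to $|I|$. We ensure this by subdividing according to quality, and the resulting tree has constant depth only when the qualities are normalized. For real qualities with many scales, such as $q_j=2^j$, and $1\le r=o(\sqrt n)$, we do not know whether Theorem 1 is nearly tight.
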